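# LIMITS TO THE SEPARATION OF EDGES IN IMAGES BY MINIMIZING SMOOTH NONCONVEX REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal is restored using least-squares with sufficiently strong smooth nonconvex regularization, the differences of every minimizer avoid an interval, which separates smooth regions from edges. We examine how much of this property survives for the global minimizers on square images with $p$ pixels and arbitrary real data. For denoising with the Geman–McClure potential and eight neighbors, we show that no interval is avoided: whatever the regularization parameter, if the image is large enough, every real number is a difference of the unique global minimizer for suitable data. For a class of bounded potentials, and four or eight neighbors, we show that any prescribed compact interval of positive values is avoided once the parameter exceeds a constant times $p^{3/2}/\sqrt{\log p}$. For denoising, this order is optimal, logarithm included, whenever the interval contains sufficiently small or sufficiently large values. For signals, order $p$ is known to suffice.

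**Key words.** image restoration, nonconvex regularization, edge restoration, global minimizers, lower bounds, effective resistance

**AMS subject classifications.** 49K40, 90C26, 94A08, 31C20

## 1. Introduction

We consider images $x\in\mathbb R^p$ on an $n\times n$ grid, $p=n^2\ge4$, restored from data $y$ by minimizing

$$\mathcal F_y(x)=\|Ax-y\|^2+\beta\sum_{e\in J}\varphi(g_e^Tx).\tag{1.1}$$

Here $\beta>0$, the set $J$ consists of the *links* joining each pixel to its four or eight nearest neighbors, $g_e^Tx$ is the difference of $x$ across $e$, and $\varphi$ is a potential function (PF). Our subject is the property

$$\text{either}\quad|g_e^T\hat x|\le\theta_0\quad\text{or}\quad|g_e^T\hat x|\ge\theta_1\qquad\forall e\in J,\tag{1.2}$$

where $\hat x$ is a minimizer and the thresholds $\theta_0<\theta_1$ do not depend on $y$.

Nikolova [9, Theorem 3.1] proved (1.2) for smooth nonconvex PFs and linearly independent $g_e$. For signals with $\|A\|=1$, her theorem yields any prescribed large $\theta_1$ with $\beta$ of order $p$. On images the $g_e$ are dependent. In that case [9, section 3.1] obtains the conclusion, again with $\beta$ of order $p$, on the boundary of a homogeneous region across which all differences exceed $\theta_0$. It also voices the expectation that differences stay away from the point where $\varphi$ is most concave.

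Related bounds are known for the truncated quadratic PF [6, 9] and for PFs that are nonsmooth at zero [5, 9, 10, 12]. They exploit a kink of $\varphi$. We know of no earlier result that decides the question for global minimizers on images when $\varphi$ is smooth.

We use the following assumptions.

H1. *$\varphi$ is even and $\mathcal C^2$, $\varphi(0)=0$, $\varphi''(0)>0$, $\varphi'>0$ on $(0,\infty)$, and $\lim_{t\to\infty}\varphi(t)=1$.*

H2. *There is $\mathcal T>0$ such that $\varphi''$ is nonpositive and nondecreasing on $[\mathcal T,\infty)$.*

H3. *There is $\Lambda>0$ such that $t(1-\varphi(t))^2\le\Lambda\varphi'(t)$ for all $t>0$.*

They hold for both of the bounded smooth PFs listed in [9], namely $1-\exp(-\alpha t^2)$ and the Geman–McClure PF [7]

$$\varphi(t)=\frac{\alpha t^2}{1+\alpha t^2},\qquad\alpha>0.\tag{1.3}$$

For $A=I$ and $t>0$, let $\beta^*(t,n)$ be the supremum of those $\beta$ for which some global minimizer, for some $y\in\mathbb R^p$, has a difference of magnitude $t$. Put

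$$B(p)=\frac{p^{3/2}}{\sqrt{\log p}}.$$

**Outline of the paper.** Section 2 relates global minimizers to flows on subgraphs of the grid. In section 3 we take (1.3) with eight neighbors, a regularization used in the experiments of [9]. We show that $\beta^*(t,n)\to\infty$ as $n\to\infty$, uniformly in $t$. Thus for fixed $\beta$ and large images, (1.2) fails for *every* pair of thresholds.

In section 4 we prove under H1–H3 that $\beta^*(t,n)\le CB(p)/\varphi'(t)^2$. We then show that the order $B(p)$ is attained for every $t$ outside a compact subinterval of $(0,\infty)$. Section 5 discusses the scope of these results. Lemmas and propositions are proved in the appendix.

Several ideas come from fracture mechanics. The field $\operatorname{Im}\sqrt z$ used in section 3 is the crack tip of Mumford–Shah theory [2], and its local stability on a lattice under small loads is proved in [3]. Bounding the energy released by a crack through a modified dual field is the method of [4]; see also the calibrations of harmonic functions in [1]. Here we need global minimality on a lattice, with explicit constants, while one link takes an arbitrary value in the concave zone.

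**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_K$ is its restriction to a set $K$, and $\sharp K$ is the cardinality of $K$. Links carry a fixed orientation, and $G$ is the difference matrix of the graph under consideration. A *flow* is a vector $j$ indexed by links, and its *divergence* is $G^Tj$. We put $\psi=\varphi'/2$ and apply scalar functions componentwise. The letters $c$ and $C$ denote positive constants that depend at most on $\varphi$.

## 2. Global minimizers and flows

Throughout this section H1 and H2 hold. Define

$$D(a,b)=\varphi(a+b)-\varphi(a)-\varphi'(a)b,\qquad\rho(a)=\sup_{b\ne0}\frac{-D(a,b)}{b^2}.$$

LEMMA 2.1. *There are $M>0$ and $\lambda,\delta\in(0,1)$ such that, for $|a|\le\delta$,*

$$D(a,b)\ge\lambda b^2\ \text{ if }|b|\le M,\qquad\varphi(a+b)-\varphi(a)\ge0.8\ \text{ if }|b|>M.$$

*Moreover, $\psi^2\le\rho$, $\rho(t)=O(t^2)$ as $t\to0$, and $\rho(t)=O(t^{-2})$ as $t\to\infty$.*

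Let $x$ be defined on a subset of the pixels. We say that $x$ is *$\beta$-supported* if

$$\sum_eD(g_e^Tx,g_e^Tv)+\frac{\|v\|^2}\beta\ge0\qquad\forall v,\tag{2.1}$$

where the sum runs over all links within the subset. This is the usual proximal subgradient inequality [11]. When $A=I$, every global minimizer satisfies it on the whole grid. The converse below allows us to work on any subset we like.

LEMMA 2.2. *Let $A=I$, and let $x$ be $\beta'$-supported on a subset of the grid. For every $\beta<\beta'$ there is $y$ such that $\mathcal F_y$ has a unique global minimizer, and this minimizer extends $x$.*

In particular, $t$ occurs at a unique global minimizer for every $\beta<\beta^*(t,n)$.

In both of our constructions, the subset has a distinguished link $(P,P')$, the *bridge*, and we write $g_0^Tx=x[P]-x[P']$. The other links form a connected graph $H$, to which $G$ will refer. We must prevent a competitor from gaining by creating edges in $H$. This is the purpose of the next definition.

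DEFINITION 2.3. *A flow $j$ on $H$ is $(\varepsilon,\beta)$-robust if for every set $K$ of links there is a flow $f$ such that*

$$f=j\ \text{ on }K,\qquad\|f\|^2+\beta\|G^Tf\|^2\le\varepsilon^2\,\sharp K.$$

Thus $j-f$ avoids $K$ at a small cost per link. Taking $\sharp K=1$ gives $|j_e|\le\varepsilon$.

We also use standard facts on electrical networks [8, Chapter 2]. Let $R_\sigma(z,z')$ be the effective resistance for conductances $\sigma_e>0$, and omit the subscript when $\sigma\equiv1$.

- (E1) $R_\sigma(z,z')$ is the minimum of $\sum\iota_e^2/\sigma_e$ over unit flows $\iota$ from $z$ to $z'$. Moreover, $|v[z]-v[z']|^2\le R(z,z')\|Gv\|^2$ for all $v$.
- (E2) If the positive part of $G^T\sigma Gu$ has total mass one, then $|u[z]-u[z']|\le R_\sigma(z,z')$. This follows from reciprocity and the maximum principle.
- (E3) In a square grid, $R(z,z')\le C\log(2+|z-z'|)$.

## 3. No gap for the Geman–McClure potential

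THEOREM 3.1. *Let $A=I$, let $\varphi$ be given by (1.3), and consider eight neighbors. For all $\alpha,\beta>0$ there is $n_0$ with the following property. If $n\ge n_0$, then for every $t\in\mathbb R$ there is $y\in\mathbb R^p$ such that $\mathcal F_y$ has a unique global minimizer $\hat x$, and $g_e^T\hat x=t$ for some $e\in J$.*

*Remark 1.* No such statement holds for all smooth PFs. If $\varphi''(t)<-7\max\varphi''$, varying one pixel shows that $t$ is excluded for all large $\beta$, independently of $n$. A proof of Theorem 3.1 therefore has to use the shape of (1.3) quantitatively.

By rescaling we may take $\alpha=1$. A direct calculation gives

$$D(a,s-a)=(s-a)^2\,\frac{1-a^2-2as}{(1+a^2)^2(1+s^2)}.\tag{3.1}$$

Since $1-t^2-2ts+t^2(1+s^2)=(1-ts)^2$, it follows that

$$\rho(t)\le(t+1/t)^{-2}.\tag{3.2}$$

This suggests that a bridge can be held at any value if the resistance of $H$ between its ends is below $4$. We place the bridge across a slit, at distance $r$ from the tip. The opening of the slit grows like $\sqrt r$, whereas the resistance grows only like $\log r$.

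Identify pixels with points $z=X+\mathrm iY$, where $X,Y\in\mathbb Z+\frac12$. Remove the slit $\{X\le\frac12,\ |Y|=\frac12\}$. For an integer $r\ge250000$, put $X_0=\frac72-r$ and restore the four pixels

$$P=(X_0,\tfrac12),\quad(X_0+1,\tfrac12),\quad P'=(X_0-1,-\tfrac12),\quad(X_0-2,-\tfrac12).$$

The only link across the slit is the bridge $(P,P')$. Let $H_\infty$ be the graph of all other links, and let $H$ be its restriction to $\{|z|_\infty<N\}$, where $N\ge2r$ is an integer.

Every link of $H$ has two link-disjoint detours, of lengths at most $2$ and $3$. This is clear for links in a complete $2\times2$ block. It is checked directly for the six remaining diagonals, two at the tip and four at the restored pixels. Consequently,

$$R(z,z')\le6/11\quad\text{for every link }(z,z')\text{ of }H.\tag{3.3}$$

PROPOSITION 3.2. *For $N$ large enough, depending on $r$, there is a unit flow $\iota$ from $P$ to $P'$ on $H$ such that*

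$$\|\iota\|_\infty\le0.251,\qquad\|\iota\|^2\le1.001+\frac2{3\pi}\log r.$$

PROPOSITION 3.3. *Let $u=\operatorname{Im}\sqrt z$, with the principal branch. There is a flow $j$ on $H$ such that*

$$\|j\|_\infty\le1.19,\qquad\|j^3\|\le16,\qquad\|j-Gu\|\le14.$$

*Given $\beta'>0$, this flow is $(32,\beta')$-robust for $N$ large enough.*

*Proof of Theorem 3.1.* Constant data give $t=0$, and by symmetry we may assume $t>0$. Put $\beta'=2\beta$. By Lemma 2.2, it suffices to find a $\beta'$-supported vector with a difference equal to $t$.

If $t^2\ge16\beta'$, take $t$ at one pixel and $0$ elsewhere, and use (3.2) and $\|G\|^2\le16$. For the remaining $t$, put

$$\tau=\max\{1,t\},\quad r=\lceil250000\,\tau^2\rceil,\quad R=3.64+0.425\log\tau,\quad\bar R=(t+1/t)^2.$$

Only finitely many $r$ occur, so a single $N$ serves in both propositions. We have $\|\iota\|^2\le R$ and

$$1.081R\le3.94+0.46\log\tau\le4+4\log^2\tau\le\bar R.\tag{3.4}$$

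*Step 1: a family of equilibria.* For $0\le\kappa\le1/400$, define $a^\circ_e\in[-\frac14,\frac14]$ by $\psi(a^\circ)=\kappa j$. Then $|a_e^\circ-\kappa j_e|\le3\kappa^3|j_e|^3$, so

$$\|a^\circ\|_\infty\le0.003,\qquad\|a^\circ-\kappa Gu\|\le0.0351.$$

Let $\tilde\psi$ equal $\psi$ on $[-\frac14,\frac14]$ and be continued with slope one. On that interval $1-6s^2\le\psi'(s)\le1$. Hence every chord of $\tilde\psi$ with an end in $[-0.003,0.003]$ has slope in $[0.87,1]$.

Put $\bar q=0.325>\max\psi$. For $|q|\le\bar q$, let $x_q$ be the solution with mean zero of

$$G^T\tilde\psi(Gx_q)=\kappa G^Tj-qg_0.\tag{3.5}$$

By strong monotonicity, it exists, is unique, and is continuous in $(\kappa,q)$. Write $a^q=Gx_q$ and $V(q)=g_0^Tx_q$.

We have $\tilde\psi(a^q)-\kappa j=\sigma(a^q-a^\circ)$ with $\sigma_e\in[0.87,1]$. Thus $x_q=x'-qx''$, where $G^T\sigma Gx''=g_0$ and $Gx'$ is the $\sigma$-orthogonal projection of $a^\circ$ onto the range of $G$. By Pythagoras' theorem, both $\|Gx'-a^\circ\|$ and $\|Gx'-\kappa Gu\|$ are at most $0.0351/\sqrt{0.87}<0.038$. Applying (E1), (E2), and (3.3) to $x''$ gives

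$$\|a^q\|_\infty\le0.003+0.038+\frac{6\,\bar q}{11\cdot0.87}<\frac14,\tag{3.6}$$

$$\|a^q-a^\circ\|\le0.038+1.15\,|q|\sqrt R,\tag{3.7}$$

$$V(q)\ge\kappa g_0^Tu-0.038\sqrt R-1.15\,qR\qquad(q\ge0).\tag{3.8}$$

By (3.6), equation (3.5) holds with $\psi$ in place of $\tilde\psi$.

Let $q_0=\psi(t)$. For $\kappa=0$ we have $V(q_0)\le0$. For $\kappa=1/400$ we have $\kappa g_0^Tu\ge2\kappa\sqrt{r-4}\ge2.49\tau$, and (3.8) yields $V(q_0)\ge t$. To see this, use $R=3.64$ if $t\le1$, and use $\sqrt R\le2t$ and $q_0R\le1/t$ if $t\ge1$. We can therefore fix $\kappa$ so that $V(q_0)=t$. Put $\hat x=x_{q_0}$.

*Step 2: the resistance along the family.* Differentiating (3.5) shows that $-V'(q)$ is the resistance between $P$ and $P'$ for the conductances $\psi'(a^q_e)$. For $|a|\le\frac14$,

$$\frac1{\psi'(a)}=\frac{(1+a^2)^3}{1-3a^2}\le1+7.7a^2.$$

By (3.7), the componentwise product $\iota a^q$ satisfies

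$$\|\iota a^q\|\le0.251\|a^q-a^\circ\|+0.003\sqrt R\le0.102\sqrt R.$$

Then (E1) and (3.4) give

$$-V'(q)\le R+7.7\|\iota a^q\|^2\le1.081R\le\bar R.\tag{3.9}$$

*Step 3: global comparison.* Define

$$\Psi(x)=\sum_{e\in H}D(a_e^\circ,g_e^Tx-a^\circ_e)+\varphi(g_0^Tx).$$

This function differs from the regularization term on our subset by an affine function, and $\hat x$ is a critical point of it. Hence (2.1) amounts to

$$\Psi(\hat x+v)+\|v\|^2/\beta'\ge\Psi(\hat x).\tag{3.10}$$

Put $s=G(\hat x+v)$ and $b=g_0^Tv$. We distinguish two cases.

(C1) $\|s\|_\infty\le15/8$. By (3.1) and (3.6), $D(a^q_e,s_e-a^q_e)\ge0$ for all $e$ and all $|q|\le\bar q$. With $E(q)=\sum_eD(a_e^\circ,a_e^q-a_e^\circ)$, this and (3.5) imply

$$\sum_eD(a_e^\circ,s_e-a_e^\circ)\ge E(q)-2q\big(t+b-V(q)\big).$$

Since $E'=-2qV'$, the derivative of the right side in $q$ is $2(V(q)-t-b)$. Expanding at $q_0$ and using (3.9), we find

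$$\Psi(\hat x+v)-\Psi(\hat x)\ge D(t,b)-2b(q-q_0)-\bar R(q-q_0)^2.\tag{3.11}$$

If $\bar R(q_0-\bar q)\le b\le\bar R(q_0+\bar q)$, choose $q=q_0-b/\bar R$. The right side becomes $D(t,b)+b^2/\bar R$, which is nonnegative by (3.2). For larger $b$ keep $q=-\bar q$, and for smaller $b$ keep $q=\bar q$. The derivative in $b$ of the right side is $\varphi'(t+b)-2q$, which is positive in the first situation and negative in the second. So the right side stays nonnegative.

(C2) $|s_{e_1}|>15/8$ for some link $e_1$. Put

$$K=\{e:|s_e|>1\},\qquad Z^2=\|s-a^\circ\|_{K^c}^2+\|v\|^2/\beta',\qquad d=\|a^{q_0}-a^\circ\|.$$

Outside $K$, (3.1) gives $D(a_e^\circ,s_e-a_e^\circ)\ge0.49(s_e-a_e^\circ)^2$. The flow $\kappa j$ is $(0.08,\beta')$-robust. With the corresponding $f$,

$$\sum_{e\in K}\kappa j_e(s_e-a^\circ_e)=\langle G^Tf,v\rangle+\langle f,a^{q_0}-a^\circ\rangle-\sum_{e\notin K}f_e(s_e-a_e^\circ)\le0.08\sqrt{\sharp K}\,(Z+d).$$

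Since $\varphi(a_e^\circ)<10^{-5}$, the left side of (3.10) is at least

$$\sum_{e\in K}\big(\varphi(s_e)-0.17\big)+0.41Z^2-0.08d^2.$$

The link $e_1$ contributes more than $0.6$. Each of its two detours contributes at least $0.33$: either it contains a link of $K$, or it adds at least $(15/8-0.009)^2/3>1$ to $Z^2$. The left side of (3.10) is thus at least $1.26-0.08d^2$.

On the other hand, $\Psi(\hat x)\le d^2+\varphi(t)$ because $\varphi''\le2$. It remains to check that $1.08d^2+\varphi(t)\le1.26$. If $t\le1$, this follows from $d\le0.76$ and $\varphi(t)\le\frac12$. If $t\ge1$, then $q_0\sqrt R\le1-\varphi(t)\le\frac12$, and (3.7) gives $1.08d^2\le0.03+1-\varphi(t)$. This proves (3.10), and we can take $n_0=2N$. ∎

## 4. The critical order of the regularization parameter

For fixed image size, a gap does appear at the global minimizers when $\beta$ is large. We now determine how large. Both neighborhood systems are allowed in this section.

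### 4.1. Upper bound

THEOREM 4.1. *Let H1–H3 hold, and let $A\ne0$ be arbitrary. For every $y$, every global minimizer $\hat x$ of $\mathcal F_y$ satisfies*

$$|\varphi'(g_e^T\hat x)|\le C\|A\|\sqrt{B(p)/\beta}\qquad\forall e\in J.$$

*In particular, $\beta^*(t,n)\le CB(p)/\varphi'(t)^2$.*

*Proof.* By scaling, assume $\|A\|=1$. Put $a=G\hat x$, $j=\psi(a)$, and $\xi=G^Tj$, so that $A^T(A\hat x-y)=-\beta\xi$. For a nonempty set $S$ of pixels, let $\xi(S)$ be the sum of $\xi$ over $S$, and let $\partial S$ be the set of links with exactly one end in $S$. Comparing $\hat x$ with $\hat x+(\beta\xi(S)/\sharp S)\mathbb 1_S$ and using $\varphi\le1$ yields

$$\xi(S)^2\le\frac{\sharp S}\beta\sum_{e\in\partial S}\big(1-\varphi(a_e)\big).\tag{4.1}$$

Apply this to $S_s=\{\hat x>s\}$, for which $Q(s):=\xi(S_s)=\sum_{\partial S_s}|j_e|$. By the Cauchy–Schwarz inequality,

$$Q(s)^3\le\frac{p^2}{\beta^2}\sum_{e\in\partial S_s}\frac{(1-\varphi(a_e))^2}{|j_e|}.$$

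A link $e$ belongs to $\partial S_s$ for $s$ in an interval of length $|a_e|$. From H3 and $\sharp J\le4p$,

$$\int Q(s)^3\,ds\le8\Lambda p^3/\beta^2.\tag{4.2}$$

Fix a link $e_1$ and put $\kappa=|j_{e_1}|$. If $\kappa\le300\sqrt{p/\beta}$, we are done, so assume the contrary. Let $z_0$ be the end of $e_1$ where $\hat x$ is larger, and put $s_0=\hat x[z_0]$. Let $\Sigma$ be the square of radius $\lceil p^{1/4}\rceil$ centered at $z_0$. It has at most $25\sqrt p$ pixels, and (4.1) gives $|\xi[z]|\le\sqrt{8/\beta}$ at each of them. Hence $\sum_\Sigma|\xi|\le\kappa/4$.

The flow $j$ runs from larger to smaller values of $\hat x$. It is therefore a positive combination of descending paths, and those starting at $z$ have total weight $\max\{\xi[z],0\}$. Suppose that $Q(s_1)\le\kappa/4$ for some $s_1>s_0$. Among the paths through $e_1$, those that start outside $\Sigma$ at a level at most $s_1$ then have weight $W\ge\kappa/2$.

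Let $f_e$ be the weight that these paths put on $e$ before reaching $z_0$. Then $f_e\le|j_e|\le C|a_e|$. At most $32(k+1)$ links leave the square of radius $k$ around $z_0$, so, as in the Nash-Williams inequality,

$$W(s_1-s_0)\ge\sum_ef_e|a_e|\ge c\sum_ef_e^2\ge cW^2\log p.$$

Consequently, $Q>\kappa/4$ on an interval of length $c\kappa\log p$. By (4.2), $\kappa^4\log p\le Cp^3/\beta^2$. ∎

### 4.2. Matching lower bound

THEOREM 4.2. *Let H1 and H2 hold. There are constants $0<t_0<1<t_1$ and $c>0$ such that, for $n$ large enough depending on $t$,*

(i) *$\beta^*(t,n)\ge cB(p)/t^2$ if $0<t\le t_0$;*

(ii) *$\beta^*(t,n)\ge cB(p)$ if $t\ge t_1$.*

*Remark 2.* Let H1–H3 hold and $A=I$. Fix $0<\theta_0<\theta_1$ with $\theta_0<t_0$ or $\theta_1>t_1$. By the two theorems, the parameter beyond which all global minimizers satisfy (1.2) has the exact order $p^{3/2}/\sqrt{\log p}$ as $p\to\infty$. In particular, statement (ii) of [9, Theorem 3.1] cannot be extended to images with a parameter of order $p$, even for global minimizers. For small $t$, the dependence on $t$ in the two theorems also matches.

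The construction consists of two large squares joined by the bridge and by thin wires. Let $L=\lfloor n/3\rfloor$, $h=\lceil C_0\sqrt{\log L}\rceil$, and $N=\lfloor L/h\rfloor$. The absolute constant $C_0$ and an absolute integer $\omega\ge4$ are fixed in the appendix, while the integer $k_0$ is a parameter. In integer coordinates, we use the following pixels.

- *Squares.* $Q^+=[1,L]\times[3,L+2]$ and $Q^-=[1,L]\times[-L-2,-3]$.
- *Bridge.* Add the blocks $\{1,2\}\times\{-2,-1,0\}$ and $\{i_0,i_0+1\}\times\{1,2\}$, where $i_0=2$ for four neighbors and $i_0=3$ for eight. Their only common link joins $P=(i_0,1)$ to $P'=(2,0)$.
- *Short wires.* For $k_0\le k\le\log^2L$, take the route with successive corners $(k^\omega,2)$, $(k^\omega,0)$, $(k^\omega+k^2,0)$, $(k^\omega+k^2,-2)$.
- *Long wires.* For $1\le i\le N$, start at $(L+1,ih)$. Meander through rows $ih,\dots,ih+h-2$, with a vertical stroke in every second column from $L+2$ on, and return to row $ih$ by column $2L$. Continue through the corners $(2L+2i,ih)$ and $(2L+2i,-ih)$ to $(L+1,-ih)$.

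From each route we keep only a shortest path between its ends, which removes the diagonal shortcuts. The lengths of the wires are of order $k^2$ and $Lh$, respectively. Distinct wires are not adjacent, and a wire touches the squares only through its end pixels. For large $n$ everything fits in the image. Let $H$ be the resulting graph without the bridge, and put

$$\xi=L^{-2}(\mathbb 1_{Q^+}-\mathbb 1_{Q^-}),\qquad\beta_L=L^3/\sqrt{\log L}.$$

Let $R'$ be the largest resistance between $P$ and $P'$ after deletion of at most one link of $H$.

PROPOSITION 4.3. *There are absolute constants $C_1$ and $k_*$ such that the following holds for $k_0\ge k_*$ and $L$ large enough depending on $k_0$. We have $R'\le C_1k_0$. If $\sigma_e\in[\frac12,2]$ and $G^T\sigma Gu=\xi$, then $g_0^Tu\ge k_0/C_1$, and $\sigma Gu$ is $(C_1,\beta_L)$-robust.*

LEMMA 4.4. *There is $\varepsilon_0>0$, depending only on $\varphi$, with the following property. Suppose that $g_0^Tx=t$, $\|Gx\|_\infty\le\delta$, and $\psi(Gx)=j+j'$, where $j$ is $(\varepsilon_0,\beta)$-robust and*

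$$G^Tj'=-\psi(t)g_0,\qquad\|j'\|\le\varepsilon_0,\qquad R'\rho(t)\le\varepsilon_0^2.$$

*Then $x$ is $\beta$-supported.*

*Proof of Theorem 4.2.* Rescale so that $\psi'(0)=1$. Decrease $\delta$ and $\varepsilon_0$ so that $\frac12\le\psi'\le2$ on $[-\delta,\delta]$ and $4\varepsilon_0\le\delta$. Let $\tilde\psi$ continue $\psi$ outside this interval with slope one. Put $q_0=\psi(t)$. For $s\ge0$, let $x_s$ be the solution with mean zero of

$$G^T\tilde\psi(Gx_s)=s\xi-q_0g_0.$$

Write $\tilde\psi(Gx_s)=\sigma Gx_s$ with $\sigma_e\in[\frac12,2]$. For these conductances, linearity gives

$$\tilde\psi(Gx_s)=s\,\sigma Gu-q_0\iota,\qquad g_0^Tx_s=s\,g_0^Tu-q_0R_\sigma(P,P'),$$

where $u$ is as in Proposition 4.3 and $\iota$ is the unit current from $P$ to $P'$. Here $R_\sigma(P,P')\le2R'$ and $\|\iota\|^2\le4R'$. By continuity, $g_0^Tx_s=t$ for some

$$s\le\bar s:=C_1\big(t/k_0+2C_1q_0\big).$$

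Suppose that

$$C_1\bar s\le\varepsilon_0\quad\text{and}\quad4C_1k_0\,\rho(t)\le\varepsilon_0^2.\tag{4.3}$$

Then $s\sigma Gu$ is $(\varepsilon_0,\beta)$-robust for $\beta=\beta_L\varepsilon_0^2/(C_1\bar s)^2\ge\beta_L$. Since $q_0^2\le\rho(t)$, we also have $\|q_0\iota\|\le\varepsilon_0$. Hence $\|Gx_s\|_\infty\le4\varepsilon_0\le\delta$, and Lemmas 4.4 and 2.2 give $\beta^*(t,n)\ge\beta$.

*Statement* (i). Take $k_0=k_*$. Then $\bar s\le Ct$, and (4.3) holds for small $t$ by Lemma 2.1.

*Statement* (ii). Take $k_0=\lceil2C_1^2t/\varepsilon_0\rceil$. Since $q_0^2\le\rho(t)=O(t^{-2})$, (4.3) holds for large $t$.

In both cases it remains to note that $\beta_L\ge cB(p)$. ∎

## 5. Conclusion: Interpretation of the results

In a signal, one difference can be changed without affecting the others, so only the data term can hold it in the concave zone of $\varphi$. In an image, the surrounding links can hold it too. Theorem 3.1 shows that they can do so at every value, and against all competitors. Theorems 4.1 and 4.2 give the order of $\beta$ at which this effect disappears.

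These are worst-case results. The data contain regions of high contrast, and the images in Theorem 3.1 are very large, so nothing is claimed about typical images. We have not decided whether Theorem 3.1 holds for four neighbors or for $1-\exp(-\alpha t^2)$. For $t_0<t<t_1$, we have not determined the exact order of $\beta^*(t,n)$.

## 6. Appendix

**Proof of Lemma 2.1.** Choose $M>1$ with $\varphi(M-1)\ge0.9$. The function $D(a,b)/b^2$ extends continuously to $b=0$ and is positive on $\{0\}\times[-M,M]$. This gives $\lambda$ and $\delta$, and we also require $\varphi(\delta)\le0.1$.

For $|t|\le\delta$ and $|b|>M$ we then have $D(t,b)\ge0.8-2|\psi(t)b|\ge-2\psi(t)^2b^2$. Hence $\rho(t)=O(t^2)$. Taking $b=1/\psi(t)$ gives $D(t,b)\le-1$, so $\rho\ge\psi^2$.

For large $s$, H2 yields first $\varphi'(s)\le2/s$ and then $|\varphi''(s)|\le2\varphi'(s/2)/s\le8/s^2$. For large $t$, Taylor's formula gives $D(t,b)\ge-16b^2/t^2$ if $b\ge-t/2$. If $b<-t/2$, then $D(t,b)\ge-1\ge-4b^2/t^2$.

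**Proof of Lemma 2.2.** Give the remaining pixels the values $m,2m,3m,\dots$. As $m\to\infty$, the largest value $\rho_m$ of $\rho(g_e^Tx)$ over the new links tends to zero. On the whole grid, put $y=x+\beta G^T\psi(Gx)$. Then

$$\mathcal F_y(x+v)-\mathcal F_y(x)=\|v\|^2+\beta\sum_{e\in J}D(g_e^Tx,g_e^Tv)\ge\Big(1-\frac\beta{\beta'}-16\beta\rho_m\Big)\|v\|^2.$$

The coefficient is positive for large $m$.

**Proof of Proposition 3.2.** We discretize a continuous flow on the complement of the half-strip $\{X<\frac32,\ |Y|<\frac32\}$.

*The continuous flow.* In the upper half-plane $Y>\frac32$ use the coordinate $\zeta=z-\frac32(1+\mathrm i)$. Let $\mu$ be the uniform probability measure on $[1-r,4-r]$, and let $d\nu=r(s+r)^{-2}ds$ on $(0,\infty)$. For a measure $m$ on the real axis put

$$W_m(\zeta)=\frac1\pi\int\frac{\zeta-s}{|\zeta-s|^2}\,dm(s).$$

The field $W=W_\mu-W_\nu$ carries $\mu$ to $\nu$. The integrals of $\log|s-s'|$ against $\mu\otimes\mu$ and $\nu\otimes\nu$ equal $\log3-\frac32$ and $\log r+\frac12$. The integral against $\mu\otimes\nu$ is at most $\log r+1$, by Jensen's inequality. Therefore

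$$\int|W|^2=-\frac1\pi\iint\log|s-s'|\,d(\mu-\nu)\,d(\mu-\nu)\le\frac{\log r+3-\log3}\pi.$$

Continue $W$ vertically across $\{X>\frac32,\ |Y|<\frac32\}$, which adds energy $1/r$. In the lower half-plane, carry $\nu$ in the same way to the uniform measure on $[-1-r,2-r]$. The same energy bound holds there.

We also need a bound on each unit square $S$ of the grid. If $s_1,s_2$ are the ends of the support of $\mu$, then

$$|W_\mu|=\frac1{3\pi}\Big|\log\frac{\zeta-s_1}{\zeta-s_2}\Big|.$$

The imaginary part of the logarithm is at most $\pi$ in modulus. Its real part is at most $\log(1+3/d)$ in modulus, where $d$ is the distance from $\operatorname{Re}\zeta$ to $\{s_1,s_2\}$. Since $\int_0^1\log^2(4/s)\,ds<6.7$, we get $\int_S|W_\mu|^2\le0.187$. By Plancherel's theorem, the integral of $|W_\nu|^2$ along any horizontal line is at most $2/(3r)$. Hence $\int_S|W|^2\le0.19$ for all $S$.

*Discretization.* For a bilinear function $v$ on $S$,

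$$3\int_S|\nabla v|^2=\sum_{\text{diagonals}}(g_e^Tv)^2+\frac12\sum_{\text{sides}}(g_e^Tv)^2,\qquad(g_e^Tv)^2\le\frac52\int_S|\nabla v|^2.$$

Let $\nabla v_S$ be the $L^2(S)$-projection of $-W$ onto gradients of bilinear functions. Send $g_e^Tv_S/3$ along each diagonal of $S$ and $g_e^Tv_S/6$ along each side. Regard every horizontal or vertical link as two parallel links of conductance $\frac12$, one for each adjacent square.

The resulting flow has energy at most $\frac13\int|W|^2$. Its magnitude is at most $\frac13\sqrt{2.5\cdot0.19}<0.23$. On the boundary of the half-strip the magnitude is at most half of this, and one of the two parallel links is unused. Testing with bilinear hat functions shows that the sources are $\frac16,\frac13,\frac13,\frac16$ at the pixels $z_1,\dots,z_4$ of row $\frac32$ with abscissas $X_0-1,\dots,X_0+2$. The sinks below the slit are analogous.

To feed these sources, send $\frac14$ from $P$ to each of $z_1$, $z_2$, $z_3$, and $(X_0+1,\frac12)$. From the last pixel send $\frac1{12}$ to $z_3$ and $\frac16$ to $z_4$. Send $\frac1{12}$ from $z_1$ to $z_2$ on the unused parallel link. These steps cost $43/144$. Proceed symmetrically at $P'$.

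We obtain a unit flow on $H_\infty$ with magnitude at most $\frac14$ and energy at most

$$\frac{43}{72}+\frac{2(\log r+3-\log3)}{3\pi}+\frac1{3r}<1.0008+\frac2{3\pi}\log r.$$

Since $H_\infty$ is recurrent, this flow is an $\ell^2$-limit of finitely supported unit flows [8, Chapter 9]. The proposition follows.

**Proof of Proposition 3.3.** Divide the links into two families: the horizontal and vertical ones, for which we put $h=1$, and the diagonal ones, for which $h=\frac32$. Let $e^*$ be the segment obtained by turning $e$ clockwise through a right angle about its midpoint. Let $(\operatorname{rot}w)_e$ be the increment of a function $w$ along $e^*$. In each family, $\operatorname{rot}w$ has zero divergence on the full lattice. Define

$$w(z)=\operatorname{Re}\sqrt z,\qquad w_h(X+\mathrm iY)=w\big(X-h+\mathrm i(|Y|-h)_+\big),$$

and let $j=\operatorname{rot}w_h$ in each family. Since $w_h=0$ on $\{X\le h,\ |Y|\le h\}$, the flow $j$ vanishes on all links touching the slit or a restored pixel. At the restored pixels $Gu$ has norm less than $0.01$, and we disregard those links below.

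*Approximation.* Put $k(e)=\lfloor\min_{e^*}|z|_\infty-h\rfloor_+$. The number of links of $H_\infty$ with $k(e)=k$ is at most $16k+20$ in the first family and $16k+34$ in the second.

In the closed upper half-plane, $|\sqrt z-\sqrt{z'}|\le|z-z'|^{1/2}$. This gives $|j_e|\le2^{1/4}<1.19$. For $k=k(e)\ge1$, the gradient of $w_h$ gives $|j_e|\le(2k)^{-1/2}\le(k+1)^{-1/2}$. Consequently, $\sum j_e^6\le54\cdot1.19^6\,\pi^2/6<256$.

We have $0\le w-w_h\le(\sqrt2h)^{1/2}$. If $k(e)=k\ge1$, then $|\nabla(w-w_h)|\le\frac14\sqrt2hk^{-3/2}$ on $e^*$. Hence

$$\|j-\operatorname{rot}w\|^2\le20\sqrt2+51\sqrt2+\sum_{k\ge1}\frac{\frac18(16k+20)+\frac9{16}(16k+34)}{k^3}<145.$$

The segments $e$ and $e^*$ avoid the negative real axis and lie at distance at least $(k+1)/\sqrt2$ from the origin. The Cauchy–Riemann equations and Taylor's formula at their common midpoint give

$$|(\operatorname{rot}w-Gu)_e|\le\tfrac14\,2^{-3/2}\big((k+1)/\sqrt2\big)^{-5/2}\le0.211(k+1)^{-5/2}.$$

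The sum of the squares is less than $3$. Thus $\|j-Gu\|\le\sqrt{145}+\sqrt3+0.01<14$.

*Decomposition into cycles.* Fix a family. The function $\ell(z)=1+(|z|_\infty-h)_+$ takes integer values at the ends of the segments $e^*$. Let $\ell_e$ be the smaller of the two values. For $s,S>0$ put

$$\gamma^{s,S}=\operatorname{rot}\mathbb 1_{\{w_h>s,\ S\le\ell<9S\}},\qquad d\nu=\frac{ds\,dS}{S\log9}.$$

Then $j=\int\gamma\,d\nu$. Each $\gamma$ has values in $\{0,\pm1\}$ and vanishes on links touching the slit.

Let $c_e=\int|\gamma_e|\,d\nu$, and let $z$ be an end of $e^*$ with $\ell(z)=\ell_e$. Then

$$c_e\le|j_e|+\frac{2\,w_h(z)}{\log9}\,|(\operatorname{rot}\log\ell)_e|\le\frac{2.01}{\sqrt{\ell_e}}.\tag{6.1}$$

Indeed, the second term vanishes if $\ell_e=1$ or if $\ell$ agrees at the two ends, and in these cases $\ell_e\le k(e)+2$. Otherwise $\ell_e=k(e)+1\ge2$, and we use $w_h\le1.1\sqrt\ell$.

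The sets $\{w_h\le s\}$, $\{\ell<S\}$, and $\{\ell<9S\}$ are convex. Each lattice line enters and leaves a convex set at most once. So at most $16k+12$ segments $e^*$ with $\ell_e\le k$ have exactly one end in a given convex set. Summing $\ell_e^{-1/2}$ over the three boundaries gives

$$\sum_ec_e|\gamma_e^{s,S}|\le2.01\big(96\sqrt S+(16\sqrt S+12)+(48\sqrt S+12)\big).$$

If $\gamma^{s,S}_{e'}\ne0$, then $S\le2\ell_{e'}$, and the right side is at most $2.01\cdot251\sqrt{\ell_{e'}}$.

*Robustness.* Given $K$, let $f$ be the integral of those $\gamma$ that do not vanish identically on $K$, taken in both families. Then $f=j$ on $K$ and $|f_e|\le c_e$. By (6.1),

$$\|f\|^2\le\sum_{e'\in K}\int|\gamma_{e'}|\sum_ec_e|\gamma_e|\,d\nu\le2.01^2\cdot251\,\sharp K\le1015\,\sharp K.$$

Restricting $f$ to $H$ creates divergence only at the outer border. At a border pixel and in one family, the missing terms telescope to an increment between two nearby points of a fixed square $\{|z|_\infty=\text{const}\}$. On that square $\ell$ is constant and $|\nabla w_h|\le C/\sqrt N$. Hence $\|G^Tf\|_\infty\le C/\sqrt N$.

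Along the same square, each indicator function changes value at most eight times. Hence $\|G^Tf\|_1\le C\sum_Kc_e\le C\sharp K$. It follows that $\beta'\|G^Tf\|^2\le C\beta'\sharp K/\sqrt N\le\sharp K$ for large $N$. Since $1016<32^2$, the proof is complete.

**Proof of Proposition 4.3.** Let $U^\pm$ consist of $Q^\pm$, its bridge block, and the adjacent ends of the wires. We measure distances in $U^\pm$ in the maximum norm, after projecting each pixel to the nearest pixel of $Q^\pm$. The fibers of this projection are paths of at most four pixels, so (E3) holds in $U^\pm$.

For a wire $w$, define a unit flow $\Theta_w$ with divergence $\xi$ as follows. In $U^+$ it is the electrical current from the uniform source on $Q^+$ to the end of $w$. It then follows $w$, and in $U^-$ it is the current to the uniform sink on $Q^-$. If $I_w$ is the current of $j=\sigma Gu$ in $w$, then

$$j=\sum_wI_w\Theta_w,\qquad\sum_wI_w=1.$$

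*Step 1: decay.* There is an absolute $\gamma>0$ such that, for every link $e$ of $U^\pm$,

$$|\Theta_w(e)|\le C\big(1+\operatorname{dist}(e,w)\big)^{-\gamma}.\tag{6.2}$$

This is a classical oscillation estimate, and we include the argument. Let $v$ be the potential in $U^+$ of a unit current between the ends of $e$. Its oscillation is at most $2$. Let $O(s)$ be its oscillation outside the ball of radius $s$ around an end of $e$.

Take a cutoff $\chi$ that vanishes up to radius $s+1$, equals one beyond radius $3s$, and has differences $O(1/s)$. Let $v_0$ be a value of $v$ outside radius $s$. Testing the equation of $v$ with $\chi^2(v-v_0)$ shows that the energy of $v$ beyond radius $3s$ is at most $CO(s)^2$.

The sphere of radius $k<L/3$ is connected and has $O(k)$ pixels. So the squared oscillation of $v$ on it is at most $Ck$ times its energy. Summing over $3s<k\le\lambda_0s$ and applying the maximum principle gives $O(\lambda_0s)^2\le CO(s)^2/\log(\lambda_0/4)$ whenever $\lambda_0s<L/3$. Choosing $\lambda_0$ large, we see that $O(s)$ decays like a power of $s$.

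By reciprocity, $|\Theta_w(e)|$ is at most twice the difference between the mean of $v$ on $Q^+$ and its value at the end of $w$. If that end lies beyond radius $s$, the difference is at most $O(s)+Cs^2/L^2$. Taking $s$ of order $\operatorname{dist}(e,w)^{1/2}$ proves (6.2). The case of $U^-$ is identical.

The constants so far do not depend on $\omega$ or $C_0$. Fix $\omega\ge4$ with $2\gamma(\omega-1)\ge7$.

*Step 2: resistance and voltage.* Spread a unit flow evenly over the short wires with $k_0\le k\le2k_0$. This costs $Ck_0$ in the wires and $C\log k_0$ in $U^\pm$. Deleting a link either disables one wire or can be compensated by a detour of length at most three. Hence $R'\le Ck_0$.

Assume $\log L\ge k_0$. By (E2) and (E3),

$$|I_k|\le C\frac{k_0+\log k}{k^2}\ \text{ for short wires},\qquad|I_w|\le C\frac{\log L}{Lh}\ \text{ for long wires}.\tag{6.3}$$

Fix $C_0$ so that the long wires carry a total absolute current of at most $\frac12$. Then $\sum_w|I_w|\le C$, and the short wires carry at least $\frac12$. The voltage across the $k$th short wire is within $C\log k$ of $g_0^Tu$. Therefore

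$$\frac12\le C\sum_{k\ge k_0}\frac{(g_0^Tu)_++\log k}{k^2}\le C\,\frac{(g_0^Tu)_++\log k_0}{k_0}.$$

This gives $g_0^Tu\ge ck_0$ if $k_*$ is large enough. It remains to prove robustness. Let $m=\sharp K\ge1$.

*Step 3: $m>\log L$.* Suppose first that $m\le N/4$. At least $L-m$ columns of each square contain no link of $K$. The same is true of at least $N-m$ long wires, each taken together with the two rows leading to it.

Choose uniformly and independently one such wire, and one pixel in the free columns of each square. Join the two pixels through their columns, the two rows, and the wire. The expectation $j'$ of this path vanishes on $K$. It is at most $2/L$ on column links, and at most $2/N$ on the $O(NLh)$ other links used. Thus

$$\|j'\|^2\le C+\frac{CLh}N\le C\log L,\qquad\|G^Tj'-\xi\|^2\le\frac{Cm}{L^3}.$$

For $K=\emptyset$, the same construction and Thomson's principle give $\|j\|^2\le C\log L$. So $f=j-j'$ satisfies $\|f\|^2+\beta_L\|G^Tf\|^2\le Cm$.

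If $m>N/4$, take $f=j$. Its cost is at most $C\log L+2\beta_L/L^2\le CN\le Cm$.

*Step 4: $m\le\log L$.* Put $\mu=\max\{m,k_0\}$ and $s=\mu^{\omega-1}$. Call a wire *exposed* if at least one of the following holds:

- it contains a link of $K$;
- one of its ends is within distance $s$ of a link of $K$ in $U^\pm$;
- it is a short wire with $k<\mu$.

Short wires with $k\ge\mu$ are at least $3s$ apart. Hence at most $2m$ short wires and $Cms$ long wires are exposed, and at least $\mu$ short wires with $\mu\le k\le3\mu$ are not. Let $\bar\Theta$ be the average of $\Theta_k$ over $\mu$ of the latter, and put

$$f_1=\sum_{w\text{ exposed}}I_w(\Theta_w-\bar\Theta).$$

This flow has zero divergence. By (6.3), sums over the exposed short wires satisfy

$$\sum k^2I_k^2\le Cm,\qquad\sum|I_k|\le\frac{Cm}\mu,\qquad\sum|I_k|\sqrt{\log(k+\mu)}\le\frac{Cm\sqrt{\log\mu}}\mu.$$

For the last two bounds, estimate termwise if $m\le k_0$, and sum over all $k\ge k_0$ if $m>k_0$.

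The first bound controls the energy in the exposed short wires. The second gives energy $C(m/\mu)^2\mu\le Cm$ in the wires of $\bar\Theta$. The third, with (E3), gives energy at most $Cm$ in $U^\pm$. The terms from exposed long wires have total norm at most $Cms\log L/\sqrt{Lh}$, which tends to zero. Thus $\|f_1\|^2\le Cm$.

The flow $j-f_1$ is a combination of the $\Theta_w$ of unexposed wires, with coefficients of bounded absolute sum. It vanishes on all wire links of $K$. By (6.2), it is at most $Cs^{-\gamma}$ on links of $U^\pm$ within distance $s/2$ of a link of $K$ in $U^\pm$.

In each square, choose one residue class of rows and one of columns, modulo $2m+1$, containing no projected end of a link of $K$ in $U^\pm$. These lines cut $U^\pm$ into cells, each bordered by a connected part of the lines. At most $m$ cells contain links of $K$.

For each such cell, let $f_2=j-f_1$ on all links of $U^\pm$ that meet the cell. Add a flow along its border that moves the divergence created there to a single pixel. The remaining divergence at that pixel is the opposite of the sum of $\xi$ over the cell, so it is $O(m^2/L^2)$. Altogether $f_2$ is supported on $O(m^3)$ links and has magnitude $O(m^2s^{-\gamma})$. For large $L$,

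$$\|f_2\|^2\le Cm^7s^{-2\gamma}\le C,\qquad\beta_L\|G^Tf_2\|^2\le Cm^6/L\le1.$$

The flow $f=f_1+f_2$ equals $j$ on $K$ and has the required cost.

**Proof of Lemma 4.4.** Given $v$, put

$$b=Gv,\quad b_0=g_0^Tv,\quad K=\{e:|b_e|>M\},\quad m=\sharp K,\quad Z^2=\|b\|^2_{K^c}+\|v\|^2/\beta.$$

Let $\Delta$ be the left side of (2.1). If $m\le1$, then $b_0^2\le R'Z^2$ by (E1). For $m=0$, Lemma 2.1 therefore gives $\Delta\ge(\lambda-\varepsilon_0^2)Z^2\ge0$ when $\varepsilon_0$ is small.

Let $m\ge1$. Robustness yields

$$\sum_Kj_eb_e=\langle G^Tf,v\rangle-\sum_{K^c}f_eb_e\le\varepsilon_0\sqrt m\,Z,$$

and the assumption on $j'$ yields

$$\sum_Kj'_eb_e+\psi(t)b_0=-\sum_{K^c}j_e'b_e\le\varepsilon_0Z.$$

By Lemma 2.1,

$$\Delta\ge\lambda Z^2+0.8m-4\varepsilon_0\sqrt m\,Z+\varphi(t+b_0)-\varphi(t).$$

If $m\ge2$, use $\varphi(t+b_0)-\varphi(t)\ge-1$. If $m=1$, use $\psi^2\le\rho$ to obtain

$$\varphi(t+b_0)-\varphi(t)\ge-\rho(t)b_0^2-2|\psi(t)b_0|\ge-\varepsilon_0^2Z^2-2\varepsilon_0Z.$$

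In both cases $\Delta\ge0$ once $\varepsilon_0$ is small enough in terms of $\lambda$.
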